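\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{question}{Question}
\DeclareMathOperator{\Ldim}{Ldim}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Opt}{M^\star_{\cH}}
\newcommand{\Point}{\mathrm{POINT}_3}

\title{Private online prediction for every class and every $\delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the optimal mistake bound of $(\epsilon,\delta)$-jointly
private online prediction depends on the horizon $T$ and on $\delta$, for
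every binary hypothesis class, against oblivious realisable adversaries. For
fixed $\epsilon$ and all $0\le\delta<1/10$, the bound is $\Theta(1)$ for
finite classes, $\Theta(\log\min\{T,1/\delta\})$ for infinite classes of
finite Littlestone dimension, and $\Theta(T)$ for all other classes. In
particular, finite classes admit a bound independent of $T$ under pure
privacy, where the known horizon-free bounds diverge and private learning
needs $\Omega(\log T)$ mistakes. We also determine the price of this
guarantee. For every finite class with at least three hypotheses, the best
horizon-free bound at $\delta=0$ is $\exp(\Theta(1/\sqrt\epsilon))$ as
$\epsilon\to0$. The main ingredient is a random binary sequence that almost
always starts with ones and is eventually zero, although deleting any
coordinate changes the probability of every outcome by a factor of at most
$e^\epsilon$.
\end{abstract}

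\section{Introduction}

In realisable online classification, an algorithm labels a stream of points
whose true labels come from an unknown member of a class $\cH$. Without
privacy there are two possibilities. If the Littlestone dimension
$d=\Ldim(\cH)$ is finite, then $d$ mistakes suffice for every horizon $T$.
Otherwise, $T/2$ expected mistakes can be forced~\cite{Lit88}. We prove the
corresponding classification for private prediction.

\medskip
\noindent\textbf{Private online prediction} A private \emph{learner} publishes
a whole hypothesis in each round, and its mistakes must grow with $T$ even for
the class $\Point$ of point functions on three
elements~\cite{DSS24,LWY24,San26}. A private \emph{predictor} answers only the
current query, and must hide each example from the answers given in the other
rounds. Sanyal~\cite{San26}, extending a result of~\cite{CLNSS24} for point
functions, showed that every Littlestone class has a predictor with
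$O_{d,\epsilon}(\log^2(1/\delta))$ expected mistakes. This separates
prediction from learning at $\delta=1/\log T$.

However, $\delta$ is normally taken to be much smaller than $1/T$. The horizon
then returns through $\delta$, and the bound becomes $O(\log^2T)$, which is
worse than what learners achieve. At $\delta=0$ it says nothing.

\begin{question}
Which classes can be predicted with a bounded number of mistakes when $\delta$
is negligible or zero? What is the optimal bound for the others?
\end{question}

Write $\Opt(T,\epsilon,\delta)$ for the optimal expected number of mistakes of
an $(\epsilon,\delta)$-jointly private predictor.

\begin{theorem}\label{thm:main}
Fix $0<\epsilon\le1$ and a class $\cH$ with at least two hypotheses. For all
$T\ge2$ and $0\le\delta<1/10$,
\[
\Opt(T,\epsilon,\delta)=
\begin{cases}
\Theta(1)&\text{if $\cH$ is finite},\\
\Theta(\log\min\{T,1/\delta\})&\text{if $\cH$ is infinite and }\Ldim(\cH)<\infty,\\
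\Theta(T)&\text{if }\Ldim(\cH)=\infty,
\end{cases}
\]
with constants depending only on $\cH$ and $\epsilon$.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
Task and class & Result & $\delta=0$ & $\delta=T^{-2}$ & $\delta=1/\log T$\\
\midrule
Learning, $\Point$ & \cite{LWY24,San26} & $\Omega(\log T)$ & $\Omega(\log T)$ & $\Omega((\log T)^{2/3})$\\
Prediction, Littlestone & \cite{San26} & none & $O(\log^2T)$ & $O((\log\log T)^2)$\\
\addlinespace
Prediction, finite & Theorem~\ref{thm:main} & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\
Prediction, infinite Littlestone & Theorem~\ref{thm:main} & $\Theta(\log T)$ & $\Theta(\log T)$ & $\Theta(\log\log T)$\\
\bottomrule
\end{tabular}
\caption{Expected mistakes for a fixed class and fixed $\epsilon$. At
$\delta=T^{-2}$, an $O(\log T)$ upper bound for Littlestone classes already
follows from private learning~\cite{LWY25}.}
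\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the theorem with earlier bounds. It also
tells us when prediction is easier than learning. At $\delta=T^{-2}$, every
Littlestone class with at least three hypotheses has learning cost
$\Theta(\log T)$~\cite{LWY24,LWY25}. Prediction is therefore asymptotically
easier \emph{exactly when the class is finite}. At $\delta=0$, some
Littlestone classes cannot be learnt with $o(T)$ mistakes~\cite{FX15,LWY24},
yet all of them can be predicted with $O(\log T)$.

\medskip
\noindent\textbf{The price of a horizon-free bound} The known horizon-free
bounds are polynomial in $1/\epsilon$ and $\log(1/\delta)$. For finite
classes, Theorem~\ref{thm:main} removes the second parameter.

\begin{question}
How must a mistake bound depend on $\epsilon$ if it depends on neither $T$ nor
$\delta$?
\end{question}

The dependence is not polynomial, even for $\Point$.

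\begin{theorem}\label{thm:price}
Let $\cH\subseteq\{0,1\}^{\cX}$ be finite with $|\cH|\ge3$. For
$0<\epsilon\le1$ and an absolute constant $C$,
\[
\frac1{20}\,2^{1/(4\sqrt\epsilon)}
\;\le\;\sup_{T}\Opt(T,\epsilon,0)\;\le\;
\min\{|\cX|,2^{|\cH|}\}\;e^{C/\sqrt\epsilon}.
\]
\end{theorem}

\subsection{Problem setting and preliminaries}

\noindent\textbf{Setting} We use the model of~\cite{San26}. A stream
$S=((x_t,y_t))_{t=1}^T$ is fixed in advance. In round $t$ the predictor sees
$x_t$, outputs a bit $\hat y_t$, and then sees $y_t$. It makes a mistake if
$\hat y_t\ne y_t$. The stream is \emph{realisable} if one $h\in\cH$ has
$h(x_t)=y_t$ for all $t$.

\begin{definition}[Joint privacy]
Let $\hat Y_{-i}(S)$ be the vector of predictions outside round $i$. A
predictor is $(\epsilon,\delta)$-\emph{jointly private} if
\[
\bP[\hat Y_{-i}(S)\in E]\le e^\epsilon\,\bP[\hat Y_{-i}(S')\in E]+\delta
\]
for every $i$, every event $E$, and all streams $S,S'$, realisable or not,
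that differ only in round $i$.
\end{definition}

The quantity $\Opt(T,\epsilon,\delta)$ is the infimum, over these predictors,
of the worst expected number of mistakes on a realisable stream of length $T$.

For a class $G$, write $G_{x,b}=\{g\in G:g(x)=b\}$. The Littlestone dimension
of $G$ is the largest depth of a complete binary tree of queries in which
every root-to-leaf path is consistent with a member of $G$. A Littlestone
class is one of finite dimension. If $G$ is a nonempty Littlestone class, at
most one of $G_{x,0},G_{x,1}$ has the same dimension as $G$.

Our predictor for finite classes is built from mechanisms that see only a
subsequence of the rounds. They must hide the presence of a round as well as
its label.

\begin{definition}[Insertion privacy]
Consider a mechanism that produces its $s$th output before reading the $s$th
label of a sequence $y$. It is $\epsilon$-\emph{insertion private} if the
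following holds whenever $y'$ is obtained from $y$ by inserting a label at
some position $i$. The law of the outputs on $y'$ with the $i$th one deleted,
and the law of the outputs on $y$, are within a factor $e^\epsilon$ of each
other on every event.
\end{definition}

Logarithms are natural and $1/0=\infty$. We write $A=e^{\pm a}B$ for
$e^{-a}B\le A\le e^aB$. From now on, hidden constants are absolute unless a
subscript says otherwise.

\subsection{Technical ideas}

\noindent\textbf{Lower bound for finite classes.} Scatter copies of one
informative example among dummy examples. If the horizon is long enough,
Ramsey's theorem lets us assume that the predictor reacts only to the order of
the copies. Its mistakes then form a sequence whose law barely changes when a
coordinate is deleted. Exact invariance would make the sequence
exchangeable~\cite{RN57}, so its mistake rate could never fall. We prove a
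quantitative version: doubling the length lowers the average mistake rate by
$O(\sqrt\epsilon)$. Hence $\Omega(1/\sqrt\epsilon)$ doublings are needed.

\medskip
\noindent\textbf{Upper bound for finite classes.} We build a \emph{gate}, which
abstains at first and answers more and more often, at the speed that the lower
bound allows. Independent abstentions with slowly decreasing probabilities are
private on typical outputs. They fail on an output with a sharp transition,
whose probability is very sensitive to a shift. Pure privacy does not let us
discard such outputs.

We change their probabilities instead. We write the log-probability of an
output as a sum of deviations of its partial sums, and clip each term. One
insertion can still move many terms, so we also allow all terms before a
hidden scale $m$ to be dropped. If at most $O(m)$ of the remaining terms are
atypical, then the effects of inserting a zero and a one cancel to first
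order. If more are atypical, a penalty makes scale $m$ negligible next to
scale $2m$. Thus every output gets almost all of its probability from scales
at which the cancellation holds.

\medskip
\noindent\textbf{Upper bound for Littlestone classes.} For $\delta>0$, we
substitute the gate into the predictor of~\cite{San26}. For $\delta=0$, we mix
an approximately private learner with a predictor that ignores the labels and
gives probability $T^{-O_d(1)}$ to every vector of answers the learner could
produce. Guessing hypotheses at random would not do this, since the class is
infinite. We instead sample the answers one at a time from a weight on
subclasses that is almost additive under every query.

\subsection{Related work}

Joint privacy originates in~\cite{KPRU14}. Kaplan et al.~\cite{KMMNS23}
introduced it to online classification and obtained
$\widetilde O(d^2\epsilon^{-2}\log^2(1/\delta)\log^2T)$ mistakes, also against
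adaptive adversaries. The closest works to ours are~\cite{CLNSS24}
and~\cite{San26}. Both owe their independence of $T$ to the Mirror mechanism
of~\cite{CLNSS24}, which requires $\delta>0$. Our gate is a pure counterpart
of Mirror, and the way we stack gates is modelled on the chain of replacements
in~\cite{San26}. Insertions into a stream are also studied in~\cite{ACHS26},
for continual counting under standard differential privacy.

For private online learning, see~\cite{GL21,LWY25,Lyu26} for upper bounds
and~\cite{CLNSS24,DSS24,LWY24,San26} for lower bounds. These lower bounds
inspect the hypotheses released in dummy rounds, so they do not apply to
prediction. Lyu~\cite{Lyu26} asked for the exact gap between the two models.

Our use of Ramsey's theorem follows~\cite{ALMM19,CLNSS24}. The almost additive
weight is a soft version of the decomposition trees of~\cite{GGKM21,Lyu26}.
Moran and Yan~\cite{MY26} also use weights exponential in a rank, for
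approximately private PAC learning. Removing $\delta$ by mixing with a
distribution of full support is folklore when the output space is finite.

\section{Lower Bounds for Online Prediction}

\subsection{Lower bound for POINT and other finite classes}

\begin{theorem}\label{thm:lower-finite}
If $|\cH|\ge3$ and $0<\epsilon\le1$, then
$\sup_T\Opt(T,\epsilon,0)\ge2^{1/(4\sqrt\epsilon)}/20$.
\end{theorem}

\begin{proof}
Suppose that every horizon has an $(\epsilon,0)$-jointly private predictor with
at most $M$ expected mistakes. Fix a point $x_0$. Two distinct hypotheses give
it the same label $y_0$, and they disagree at some point $x$. For
$I\subseteq[T]$ and a bit $y$, consider the realisable stream with $(x,y)$ in
the rounds of $I$ and $(x_0,y_0)$ elsewhere. Let $P_{I,y}$ be the law of the
predictions in the rounds of $I$.

\medskip
\noindent\textbf{Step 1: remove the dependence on positions.} Fix an integer
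$n_0$. Colour each $I$ with $|I|\le n_0$ by the pair $(P_{I,0},P_{I,1})$,
rounding all probabilities down to multiples of $1/n_0$. For large $T$,
Ramsey's theorem gives a set $J$ of $n_0$ rounds in which subsets of equal
size have equal colour. Let $Q_{n,y}$ be $P_{I,y}$ for the first $n$ rounds
$I$ of $J$. Now let $n_0\to\infty$ along a subsequence on which every
$Q_{n,y}$ converges.

The first prediction is made before $y$ is seen, so for one value of $y$ it is
wrong with probability at least $1/2$. Fix this value. Regard the limit
$Q_n$ as a law on $\xi\in\{-1,1\}^n$, where $\xi_s=1$ marks a mistake. Removing
a round from $I$ changes one example. Privacy and the choice of $J$ therefore
give
\begin{equation}\label{eq:delete}
\bP_{\xi\sim Q_{n+1}}[\xi_{-i}=v]\le e^\epsilon Q_n(v)
\qquad\text{for all }i\le n+1,\ v\in\{-1,1\}^n.
\end{equation}
The predictor is online, so $Q_n$ is the law of the first $n$ coordinates
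under $Q_{n+1}$. The expected number $A_n$ of mistakes under $Q_n$ satisfies
$1/2\le A_n\le M$ for $n\ge1$, and $A_0=0$.

\medskip
\noindent\textbf{Step 2: compare the two halves.} Let $\theta=\sqrt{2\epsilon}$
and
\[
\Gamma_n=\sum_{k=0}^n\binom nk2^{-n}\,
\bE_{Q_n}\exp\Big(\theta\sum_{s\le k}\xi_s-\theta\sum_{s>k}\xi_s\Big).
\]
By Pascal's rule,
\[
\Gamma_{n+1}=\sum_{k=0}^n\binom nk2^{-n}\,
\bE_{Q_{n+1}}\Big[\cosh(\theta\xi_{k+1})
\exp\Big(\theta\sum_{s\le k}\xi_s-\theta\sum_{s>k+1}\xi_s\Big)\Big].
\]
The first factor is $\cosh\theta\le e^\epsilon$, and the second does not
involve $\xi_{k+1}$. Thus~\eqref{eq:delete} gives
$\Gamma_{n+1}\le e^{2\epsilon}\Gamma_n$, and $\Gamma_n\le e^{2\epsilon n}$. By
Jensen's inequality, with $k\sim\mathrm{Bin}(n,1/2)$,
\begin{equation}\label{eq:halves}
\theta\,(4\,\bE A_k-2A_n)\le2\epsilon n,
\qquad\text{that is,}\qquad
A_n\ge2\,\bE A_k-n\sqrt{\epsilon/2}.
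\end{equation}

\noindent\textbf{Step 3: iterate.} Let $f(\nu)=\bE[A_n]/\nu$, where $n$ is
Poisson with mean $\nu$. Then $k$ is Poisson with mean $\nu/2$,
and~\eqref{eq:halves} becomes $f(\nu)\ge f(\nu/2)-\sqrt{\epsilon/2}$. Also
$f(1)\ge(1-1/e)/2>0.3$. For $j=\lfloor1/(4\sqrt\epsilon)\rfloor$ we get
$f(2^j)\ge0.1$, so $M\ge2^jf(2^j)\ge2^{1/(4\sqrt\epsilon)}/20$.
\end{proof}

\subsection{Lower bound for infinite classes}

\begin{theorem}\label{thm:lower-infinite}
Let $\cH$ be infinite, $0<\epsilon\le1$ and $\ell=\log\min\{T,1/\delta\}$. If
$\ell\ge8\log(2/\epsilon)$, then $\Opt(T,\epsilon,\delta)\ge\ell/(32\epsilon)$.
\end{theorem}

\begin{proof}
Choose a point on which $\cH$ is not constant, give it a label that leaves
infinitely many hypotheses, and repeat. This produces examples
$(x_j,y_j)_{j\ge1}$ such that every prefix is realisable, and remains so when
its last label is flipped. (This is an eluder sequence; see~\cite{Han24}.)

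Let $k=\lfloor\ell/(4\epsilon)\rfloor$ and $m=\lfloor T/k\rfloor$. The
assumption on $\ell$ gives $\ell/(8\epsilon)\le k\le e^{\ell/4}\le m$. Form a
stream whose $j$th block consists of $k$ copies of $(x_j,y_j)$, for $j\le m$,
and pad it with its last example. If a predictor has expected mistake bound
$M$, then some block $j$ contributes at most $M/m$.

Form a second realisable stream that switches to $(x_j,1-y_j)$ from block $j$
onwards. Before any prediction in this block, the two streams differ in fewer
than $k$ rounds. By group privacy, the expected number of correct predictions
in the block on the second stream is at most
\[
e^{k\epsilon}(M/m+k^2\delta)\le M+ke^{-\ell/2}\le M+k/2.
\]
Hence $M\ge k-(M+k/2)$, which gives $M\ge k/4$.
\end{proof}

\section{Private predictors}

\subsection{Private predictor for finite classes}

\begin{theorem}\label{thm:upper-finite}
Let $\cH$ be finite and let $k$ be the number of distinct vectors
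$(h(x))_{h\in\cH}$ for $x\in\cX$. For $0<\epsilon\le1$ and every $T$,
we have $\Opt(T,\epsilon,0)\le k\,e^{O(1/\sqrt\epsilon)}$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: construct a gate.} The following lemma is our main
technical result. We prove it in Section~\ref{sec:gate}.

\begin{lemma}[Gate]\label{lem:gate}
There is an absolute constant $C\ge1$ such that, for all $0<\epsilon\le1$ and
$L\ge1$, some $\epsilon$-insertion private mechanism with outputs in
$\{\bot,0,1\}$ has the following properties, where $U=Le^{C/\sqrt\epsilon}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The set of rounds with output $\bot$ is drawn independently of the
labels and has expected size at most $U$. With probability at least
$1-e^{-L}$, it contains round $1$ and no round after $U$.
\item If all labels equal $y$, then with probability at least $1-e^{-L}$ the
mechanism never outputs $1-y$.
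\end{enumerate}
\end{lemma}

\noindent\textbf{Step 2: predict one bit.} A gate that settles on the wrong bit
is wrong for ever, so we let slower and more reliable gates overrule it. Put
$V=2C/\sqrt\epsilon$. Run $T$ independent gates, the $j$th with parameters
$\epsilon_j=\epsilon/(4j^2)$ and $L_j=2(j+1)V$. In each round, output the bit
of the highest-numbered gate that does not output $\bot$, or $0$ if there is
none. Since $\sum_j\epsilon_j\le\epsilon/2$, this mechanism is
$(\epsilon/2)$-insertion private.

Suppose that it receives at most $T$ labels, all equal. In a round with a
mistake, either gate $1$ outputs $\bot$, or some gate $j$ is wrong while gate
$j+1$ outputs $\bot$, or gate $T$ is wrong. Gate $j$ outputs $\bot$ at most
$L_je^{jV}$ times in expectation. By independence, the expected number of
mistakes is at most
\[
L_1e^V+\sum_{j\ge1}e^{-L_j}L_{j+1}e^{(j+1)V}+Te^{-L_T}
\le4Ve^V+\sum_{j\ge1}2(j+2)Ve^{-(j+1)V}+1=e^{O(V)}.
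\]

\noindent\textbf{Step 3: predict the class.} Call $(h(x))_{h\in\cH}$ the type of
$x$. For each type, run an independent copy of Step~2 on the rounds of that
type. On a realisable stream each copy sees a constant label, which gives the
mistake bound. Now let $S,S'$ differ in round $i$. By insertion privacy, the
laws of $\hat Y_{-i}(S)$ and $\hat Y_{-i}(S')$ are both within a factor
$e^{\epsilon/2}$ of the law of the predictions on the stream with round $i$
removed. Hence they are within a factor $e^\epsilon$ of each other.
\end{proof}

Theorem~\ref{thm:price} follows from Theorems~\ref{thm:lower-finite}
and~\ref{thm:upper-finite}.

\subsection{Private predictor for Littlestone classes}

\begin{theorem}\label{thm:upper-littlestone}
Let $1\le d=\Ldim(\cH)<\infty$ and $0<\epsilon\le1$. For every $T$,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Opt(T,\epsilon,0)\le2^{O(d^2)}\epsilon^{-1}\log(2T)$;
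\item $\Opt(T,\epsilon,\delta)=O_{d,\epsilon}(\log(1/\delta))$ for
$0<\delta<1/10$.
\end{enumerate}
\end{theorem}

We use two results of~\cite{San26}. Let $\overline{\cH}$ be the set of
functions that agree with some member of $\cH$ on every set of at most $d+1$
points. A tree of depth $d+1$ shattered by $\overline{\cH}$ would be shattered
by $\cH$, so $\Ldim(\overline{\cH})=d$; see also~\cite{MY26}.

\begin{fact}[{\cite[Section~3, Step~1]{San26}}]\label{fact:candidates}
Let $0<\delta<1/10$. There are positive integers $R\le2^{O(d^2)}$, depending
only on $d$, and $K\le2^{O(d^2)}\epsilon^{-1}\log(2/(\epsilon\delta))$, and an
$(\epsilon/4,\delta/8)$-differentially private algorithm that maps a stream to
$h_0,\ldots,h_R\in\overline{\cH}$. The function $h_0$ is fixed, and $h_{j+1}$ is
computed from the first $K$ mistakes of each of $h_0,\ldots,h_j$. On a
realisable stream, with probability at least $1-\delta$, some $h_j$ makes
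fewer than $K$ mistakes.
\end{fact}

Membership in $\overline{\cH}$ follows from property (P2) in~\cite{San26} once
we take $h_0\in\cH$.

An $(a,b)$-\emph{mirror with overhead $\Delta$} provides, for each delay
$D\ge1$, an $(a,b)$-jointly private mechanism that is told in each round
whether the round is active. It always outputs $\bot$ in inactive rounds and
in the first $D$ active rounds. It always outputs $\top$ in active rounds
after the first $D+\Delta$.

\begin{fact}[{\cite[Section~3, Steps~2 and~3]{San26}}]\label{fact:reduction}
Given an $(\epsilon/(8R),\delta/(16R))$-mirror with overhead $\Delta$, for
every $T$,
\[
\Opt(T,\epsilon,\delta)=O\Big(9^R\big(K+\Delta+R\epsilon^{-2}\log(R/\delta)\big)+d\Big).
\]
\end{fact}

In~\cite{San26} this is applied to the mirror of~\cite{CLNSS24}, whose overhead
is $O(a^{-2}\log^2(2/b))$. The proof uses that value only in choosing the
initial delay $D_0$. It needs $D_0\ge\Delta$, $D_0>4K$, and
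$D_0=\Omega(R\epsilon^{-1}\log(R/\delta))$ for truncating a Laplace variable.
It concludes with the bound
$3(K+2\cdot9^RD_0)+12d+O(\epsilon^{-2}\log(2/\delta))$.

\begin{proof}[Proof of Theorem~\ref{thm:upper-littlestone}(b)]
By Fact~\ref{fact:reduction}, it suffices to give an $(a,b)$-mirror with
overhead $O_a(\log(4/b))$. Apply Lemma~\ref{lem:gate} with privacy parameter
$a$ and $L=\log(4/b)$. Let $v$ be the indicator sequence of the rounds with
output $\bot$, conditioned on the event in~(i). In the $s$th active round,
output $\bot$ if the $s$th symbol of the concatenation $1^Dv$ is one, and
$\top$ otherwise. The overhead is at most $U=Le^{C/\sqrt a}$.

Since $v$ starts with a one, deleting a symbol of $1^Dv$ has the same effect
as deleting a symbol of $v$, at a position that does not depend on $v$.
Without the conditioning, this changes the law by a factor of at most $e^a$.
The conditioning moves each probability by at most $e^{-L}$, and so adds
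$(1+e^a)e^{-L}\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper-littlestone}(a)]
We may assume that $T\ge2$ and $\epsilon\ge1/T$, since the bound is otherwise
trivial. Put $\beta=8T/\epsilon$ and $\delta=\beta^{-(d+1)(R+1)-1}$, so that
$\log(1/\delta)\le2^{O(d^2)}\log T$.

\medskip
\noindent\textbf{Step 1: an approximately private learner with few switches.}
Suppose first that the candidates of Fact~\ref{fact:candidates} are known in
advance. Start with $j=0$. Before each round with $j<R$, test whether $h_j$ has
made at least $K+\alpha$ mistakes on the earlier examples, and increase $j$ by
one if so. Then predict with $h_j$. For each $j$, the tests use one instance of
AboveThreshold with privacy parameter $\epsilon/(2R)$
\cite[Section~3.6]{DR14}. For $\alpha=16R\epsilon^{-1}\log(16RT/\delta)$, all
comparisons are correct to within $\alpha$ with probability at least
$1-\delta/8$. By composition, the sequence of hypotheses is
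$(3\epsilon/4,\delta/8)$-differentially private.

The online learner $\cA$ does the same, except that it stops switching if a
test is positive before $h_j$ has made $K$ mistakes. It can then compute every
candidate that it needs from past examples. On every stream it differs from
the first procedure with probability at most $\delta/8$, so it is
$(\epsilon,\delta)$-differentially private.

Consider a realisable stream. With probability at least $1-2\delta$, all
comparisons are correct to within $\alpha$ and some candidate makes fewer than
$K$ mistakes. Then $\cA$ never moves past that candidate, and makes at most
$K+2\alpha+1$ mistakes with each earlier one. Its expected number of mistakes
is at most
\[
(R+1)(K+2\alpha+1)+2\delta T\le2^{O(d^2)}\epsilon^{-1}\log T.
\]

\noindent\textbf{Step 2: cover its possible answers.} Call a vector
$(v_t)_{t\ne i}$ \emph{admissible} if $v_t=f_{j(t)}(x_t)$ for all $t\ne i$, for
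some $f_0,\ldots,f_R\in\overline{\cH}$ and some nondecreasing
$j:[T]\to\{0,\ldots,R\}$. This does not depend on the $i$th example, and the
predictions of $\cA$ outside round $i$ are always admissible. The next lemma
is proved in Section~\ref{sec:cover}.

\begin{lemma}\label{lem:cover}
There is an $(\epsilon/2,0)$-jointly private predictor $\cU$ under which, for
every stream and every $i$, each admissible vector has probability at least
$\frac12\beta^{-(d+1)(R+1)}$.
\end{lemma}

\noindent\textbf{Step 3: remove $\delta$.} Run $\cU$ with probability $1/T$, and
$\cA$ otherwise. This adds at most one expected mistake. Let $S,S'$ differ in
round $i$, and fix a vector $v$ of predictions outside that round. Write
$A,A'$ for its probabilities under $\cA$ on the two streams, and $U,U'$ for
those under $\cU$. If $v$ is not admissible, then $A=0$. If it is admissible,
then $\delta\le\epsilon U'/(2T)$. In both cases
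$A\le e^\epsilon A'+\epsilon U'/(2T)$, and therefore
\[
\Big(1-\frac1T\Big)A+\frac UT
\le e^\epsilon\Big(1-\frac1T\Big)A'+\Big(e^{\epsilon/2}+\frac\epsilon2\Big)\frac{U'}T
\le e^\epsilon\Big[\Big(1-\frac1T\Big)A'+\frac{U'}T\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A random path in a shattered tree forces $\min\{\Ldim(\cH),T\}/2\ge1/2$
expected mistakes, even without privacy. This proves the third case and,
together with Theorem~\ref{thm:upper-finite}, the first. In the second case,
the upper bound is Theorem~\ref{thm:upper-littlestone}. The lower bound is
Theorem~\ref{thm:lower-infinite} when $\ell\ge8\log(2/\epsilon)$, and the bound
$1/2$ otherwise.
\end{proof}

\section{Open problems and discussion}

Under pure privacy, a horizon-free mistake bound exists exactly for the finite
classes. For infinite Littlestone classes, our bounds at $\delta=0$ match in
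$\epsilon$ as well as in $T$: the rate is $\Theta_d(\epsilon^{-1}\log T)$ once
$T\ge(2/\epsilon)^8$.

For finite classes, we do not know how large $T$ must be before the cost
$\exp(\Theta(1/\sqrt\epsilon))$ appears. Theorem~\ref{thm:upper-littlestone}(a)
shows that it must be at least doubly exponential in $1/\sqrt\epsilon$, while
our proof uses a Ramsey number. The constant in the exponent of
Theorem~\ref{thm:price} is also open.

We have not optimised the dependence on the class, or the dependence on
$\epsilon$ in Theorem~\ref{thm:upper-littlestone}(b), and we make no claim about
running time. It would be interesting to know whether the factor $k$ in
Theorem~\ref{thm:upper-finite} can be replaced by a power of $\log|\cH|$.

\section{Proof of the gate lemma}\label{sec:gate}

Let $\eta=c\epsilon$ for a sufficiently small absolute constant $c$, and put
\[
\theta=\sqrt\eta,\qquad n=\lceil\eta^{-2}+2(L+2)/\eta\rceil.
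\]
We define a profile of abstention probabilities, turn it into weights on
binary words, and then bound the mass of these weights and the effect of an
insertion.

\subsection{The profile}

Let $\varphi(u)=8\theta+\theta\log(u/n)$, and let $N$ be the largest number of
the form $2^jn$ with $\varphi(N)\le\pi/2-8\theta$. For real $u\in[n,N]$, define
\[
r_u=\cos^2\varphi(u),\qquad\sigma_u=\sqrt{r_u(1-r_u)},\qquad
\lambda_u=\log\frac{r_u}{1-r_u}.
\]
Then $1-r_n\le64\eta$, $\sigma_u\ge4\theta$, and
$\omega:=e^{\lambda_N}\in[64\eta,100\eta]$. Also $N\le ne^{2/\theta}$. As
$\eta n\ge\max\{\sqrt n,1/\eta\}$, it follows that
\begin{equation}\label{eq:logN}
\frac{\log N}{\eta n}\ \text{ can be made as small as we wish by decreasing }c.
\end{equation}
Differentiation gives
\[
\frac{dr_u}{du}=-\frac{2\theta\sigma_u}u,\qquad
\frac{d\lambda_u}{du}=-\frac{2\theta}{u\sigma_u},\qquad
\Big|\frac{d\log\sigma_u}{d\log u}\Big|=2\theta\,|\cot2\varphi(u)|\le\frac18 .
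\]
Hence, for $n\le q\le u\le N$,
\begin{equation}\label{eq:slow}
(q/u)^{1/8}\le\sigma_u/\sigma_q\le(u/q)^{1/8},\qquad
0\le r_q-r_u\le16\,\theta\sigma_u(u/q)^{1/8}.
\end{equation}

For integers $n\le u<N$, put
\[
g_u=\lambda_u-\lambda_{u+1},\qquad c_u=n+\sum_{s=n+1}^ur_s.
\]
The numbers $g_u$ are positive and decreasing, with $g_{u+1}/g_u=1-O(1/u)$ and
$g_u\le2\theta/(u\sigma_u)\le1/(2u)$. Below, sums over $u$ end at $N-1$ unless
stated otherwise. Since $\sum_{u\ge q}u^{-2}(u/q)^{1/4}=O(1/q)$,
\eqref{eq:slow} gives
\begin{equation}\label{eq:forward}
\sum_{u\ge q}g_u^2=O\Big(\frac{\eta}{q\sigma_q^2}\Big),\qquad
\sum_{u\ge q}g_u^2(r_q-r_u)^2=O\Big(\frac{\eta^2}q\Big).
\end{equation}
Since $\sum_{s\le u}(u/s)^{1/4}=O(u)$ and $n(1-r_n)=O(u\theta\sigma_u)$, it also
gives, for $n\le m\le u$,
\begin{equation}\label{eq:backward}
\sum_{s=1}^u\sigma_{\max\{s,m\}}^2=O(u\sigma_u^2),\qquad
0\le c_u-ur_u=O(u\theta\sigma_u).
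\end{equation}
In particular, $g_u(c_u-ur_u)=O(\eta)$.

\subsection{The weights}

A \emph{word} is a sequence $b\in\{0,1\}^{\mathbb N}$ with finitely many ones.
The ones will be the rounds with output $\bot$. Let $|b|$ be their number and
$\operatorname{last}(b)$ the position of the last one, or zero if there is
none. Define
\[
\mu(b)=\omega^{|b|}\,(1+2\omega)^{-\max\{\operatorname{last}(b)-N,\,0\}}.
\]
This is a product of a function of $b_1,\ldots,b_N$ and a function of the
remaining tail. The zero tail has weight one. The tails with
$\operatorname{last}(b)=N+k$ have total weight
$\omega(1+\omega)^{k-1}(1+2\omega)^{-k}$, and these sum to one over $k\ge1$. All
further factors below depend only on $b_1,\ldots,b_N$. So every distribution
that we consider has a finite normalising constant and satisfies
\begin{equation}\label{eq:tail}
\bP[\operatorname{last}(b)>N+k]=\frac12\Big(\frac{1+\omega}{1+2\omega}\Big)^k\le e^{-\eta k}.
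\end{equation}

For $n\le u<N$, measure the deviation of $b$ from the profile by
\[
X_u=\sum_{s\le u}b_s-c_u,\qquad z_u=\frac{g_uX_u}\eta,\qquad\tau_u=\tanh z_u.
\]
A \emph{scale} is a number $m\in\{n,2n,4n,\ldots,N\}$. For an absolute constant
$\kappa\ge6$ chosen below, let
\begin{equation}\label{eq:weight}
\Lambda_m=\sum_{u\ge m}\tau_u^2,\qquad
w_m(b)=\frac{\mu(b)\exp\big(\eta\sum_{u\ge m}\tau_u\big)}
{e^{\kappa\eta m}+e^{\kappa\eta(2\Lambda_m-m)}}.
\end{equation}
Call $m$ \emph{good} for $b$ if $\Lambda_m\le2m$, and \emph{bad} otherwise. The
scale $N$ is always good.

\begin{lemma}\label{lem:bad}
If $m$ is bad for $b$, then $w_m(b)\le e^{-\eta m}w_{2m}(b)$.
\end{lemma}

\begin{proof}
The two numerators in~\eqref{eq:weight} differ by a factor of at most
$e^{\eta m}$. Since $\Lambda_m>2m$ and $\Lambda_{2m}\le\Lambda_m$, both $2m$ and
$2\Lambda_{2m}-2m$ are at most $(2\Lambda_m-m)-m$. Comparing the denominators
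gives $w_m/w_{2m}\le2e^{(1-\kappa)\eta m}\le e^{-\eta m}$.
\end{proof}

\begin{lemma}\label{lem:mass}
There are $Z>0$ and an absolute constant $A\ge1$, both independent of $\kappa$,
such that for every scale $m$,
\[
\sum_{b:\ m\text{ is good for }b}w_m(b)\le Ze^{(A-\kappa)\eta m},\qquad
\sum_{b:\ b_1=\cdots=b_n=1}w_n(b)\ge Ze^{-(A+\kappa)\eta n}.
\]
\end{lemma}

\begin{proof}
We compare with the weights without clipping. For each integer $m\in[n,N]$, let
$P_m$ be the distribution proportional to $\mu(b)\exp(\sum_{u\ge m}g_uX_u)$, with
normalising constant $Z_m$. Put $Z=Z_n$. For $s\le N$, the coefficient of $b_s$
in the logarithm of this weight is $\lambda_{\max\{s,m\}}$. Thus under $P_m$ the
bits $b_1,\ldots,b_N$ are independent with means $r_{\max\{s,m\}}$. By Jensen's
inequality and~\eqref{eq:backward},
\[
Z_m/Z_{m+1}=\bE_{P_{m+1}}e^{g_mX_m}\ge e^{-g_m(c_m-mr_{m+1})}\ge e^{-O(\eta)}.
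\]
Hence $Z_m\le Ze^{O(\eta m)}$. This already proves the upper bound for $m=N$.

Let $m<N$. We use $|z-\tanh z|=\int_0^{|z|}\tanh^2\le|z|\tanh^2z$. If $m$ is good
for $b$, then
\[
\eta\sum_{u\ge m}\tau_u\le\sum_{u\ge m}g_uX_u+\sum_{u\ge m}\tau_u^2g_u|X_u|
\le\sum_{u\ge m}g_uX_u+2m\max_{u\ge m}g_u|X_u|.
\]
The first sum in the lemma is therefore at most
\[
e^{-\kappa\eta m}Z_m\sum_{u\ge m}\bE_{P_m}e^{2mg_u|X_u|}.
\]
Under $P_m$, the mean of $X_u$ is $mr_m-c_m$, and
$2mg_u(c_m-mr_m)=O(\eta m)$ because $g_u\le g_m$. Its variance is
$O(u\sigma_u^2)$ by~\eqref{eq:backward}. A centred Bernoulli variable $Y$
satisfies $\bE e^{tY}\le e^{t^2\bE Y^2}$ for $|t|\le1$, and here $2mg_u\le1$. So
each expectation is at most
\[
2\exp\big(O(\eta m)+O(m^2g_u^2u\sigma_u^2)\big)=e^{O(\eta m)}.
\]
There are at most $N\le e^{\eta m}$ of them, by~\eqref{eq:logN}. This proves the
upper bound.

For the lower bound, the event $b_1=\cdots=b_n=1$ has probability
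$r_n^n=e^{-O(\eta n)}$ under $P_n$. Conditional on it, $X_u$ has mean zero and
variance $O(u\sigma_u^2)$, so
$\bE\sum_uz_u^2=O(\eta^{-1}\log N)\le n/2$ by~\eqref{eq:logN}. With conditional
probability at least $1/2$, we thus have $\sum_uz_u^2\le n$. In that case
$\Lambda_n\le n$, so the denominator of $w_n$ is at most $2e^{\kappa\eta n}$.
Moreover $|z-\tanh z|\le z^2$ gives
$\eta\sum_u\tau_u\ge\sum_ug_uX_u-\eta n$. The lower bound follows.
\end{proof}

We now fix $\kappa=6A$.

\subsection{The effect of one insertion}

Fix a word $b$ and a position $i\ge1$. For $a\in\{0,1\}$, let $b^a$ be the word
obtained by inserting $a$ at position $i$.

\begin{lemma}\label{lem:insert}
For every scale $m$ and each $a$, we have $w_m(b^a)\le N^{O(1)}w_m(b)$. If $m$ is
good for $b$, then
\[
w_m(b^0)+w_m(b^1)=(1+O(\eta))\,w_m(b).
\]
If in addition $m=n$ and $i\le n$, then $w_n(b^0)=O(\eta)\,w_n(b)$.
\end{lemma}

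\begin{proof}
We always have $\mu(b^a)\le\omega^a\mu(b)$. If $a=0$ or $i\le N$, then
$\mu(b^a)=e^{O(\eta)}\omega^a\mu(b)$. Let $q=\max\{i,m\}$. If $q\ge N$, the other
factors of $w_m$ do not change, and the lemma follows from $\omega=O(\eta)$.
Assume from now on that $q<N$.

\medskip
\noindent\textbf{Linearising the change.} Use primes for quantities computed on
$b^a$. We have $z'_u=z_u$ for $m\le u<q$. For $q\le u\le N-2$, we have
$X'_{u+1}=X_u+a-r_{u+1}$, so
\[
z'_{u+1}=\frac{g_{u+1}}{g_u}(z_u+h_u),\qquad
h_u=\frac{g_u(a-r_{u+1})}\eta,\qquad|h_u|\le\frac1{\eta u}.
\]
Let $\psi$ be $\tanh$ or $\tanh^2$. Then $\psi$ and its first two derivatives
are bounded, and $|z\psi'(z)|=O(\min\{1,|z|\})$. Dropping the factor
$g_{u+1}/g_u$ thus changes $\psi(z'_{u+1})$ by $O((|\tau_u|+|h_u|)/u)$. Taylor's
theorem and $r_u-r_{u+1}=O(1/u)$ give
\[
\eta\big(\psi(z'_{u+1})-\psi(z_u)\big)
=\psi'(z_u)g_u(a-r_u)+O\Big(\frac{\eta|\tau_u|}u+\frac1{\eta u^2}\Big).
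\]
Sum this over $q\le u\le N-2$. The unmatched terms $\eta\psi(z'_q)$ and
$\eta\psi(z_{N-1})$ are $O(\eta)$; this is where we need the clipping. Since
$n\ge\eta^{-2}$, both $g_{N-1}$ and $\sum_{u\ge q}1/(\eta u^2)$ are also
$O(\eta)$. Therefore
\begin{equation}\label{eq:linear}
\eta\sum_{u\ge m}\big(\psi(z'_u)-\psi(z_u)\big)
=\sum_{u\ge q}\psi'(z_u)g_u(a-r_u)+O\Big(\eta+\eta\sum_{u\ge q}\frac{|\tau_u|}u\Big).
\end{equation}

The logarithm of the denominator of $w_m$ is $\Phi(\eta\Lambda_m)$, where
$\Phi(v)=\log(e^{\kappa\eta m}+e^{2\kappa v-\kappa\eta m})$ satisfies
$|\Phi'|\le2\kappa$ and $|\Phi''|\le\kappa^2$. For every word, the right side
of~\eqref{eq:linear} is $O(\log N)$. This proves the first claim.

\medskip
\noindent\textbf{Cancellation at a good scale.} Now suppose that $m$ is good, so
that $\sum_{u\ge q}\tau_u^2\le2q$. By Cauchy--Schwarz, the error term
in~\eqref{eq:linear} is $O(\eta)$. For any coefficients with
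$|t_u|\le2|\tau_u|$, write $a-r_u=(a-r_q)+(r_q-r_u)$ and apply Cauchy--Schwarz
with~\eqref{eq:forward}. This gives
\begin{equation}\label{eq:balanced}
\sum_{u\ge q}t_ug_u(a-r_u)=\zeta\,(a-r_q)+O(\eta),
\qquad\zeta=\sum_{u\ge q}t_ug_u=O(\theta/\sigma_q).
\end{equation}

For $\psi=\tanh^2$ we have $|\psi'(z_u)|\le2|\tau_u|$. So
$Y_2(a):=\eta(\Lambda'_m-\Lambda_m)$ has the form of the right side
of~\eqref{eq:balanced}. For $\psi=\tanh$ we have $\psi'(z_u)=1-\tau_u^2$, and the
contribution of $-\tau_u^2$ has the same form. It remains to evaluate the
contribution of the constant $1$. The derivative of $\log(1+e^\lambda)$ at
$\lambda_u$ is $r_u$, so
\[
\sum_{u\ge q}g_ur_u=\log\frac{1+e^{\lambda_q}}{1+\omega}+O\Big(\sum_{u\ge q}g_u^2\Big)
=-\log(1-r_q)+O(\eta).
\]
Also $\sum_{u\ge q}g_u=\lambda_q-\log\omega$. Writing $p(1)=r_q$ and
$p(0)=1-r_q$, we obtain
\[
\omega^a\exp\Big(\sum_{u\ge q}g_u(a-r_u)\Big)=p(a)\,e^{O(\eta)}.
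\]
Collecting the factors,
\[
\frac{w_m(b^a)}{w_m(b)}=p(a)\,e^{Y(a)},\qquad
Y=Y_1-\Phi(\eta\Lambda_m+Y_2)+\Phi(\eta\Lambda_m),
\]
where each of $Y_1,Y_2$ equals $\zeta(a-r_q)+O(\eta)$ for some
$\zeta=O(\theta/\sigma_q)$ that does not depend on $a$.

Let $a$ have distribution $p$, whose mean is $r_q$ and whose variance is
$\sigma_q^2\ge16\theta^2$. Then $Y_1$ and $Y_2$ are $O(1)$, and have means and
second moments $O(\eta)$. By Taylor's theorem for $\Phi$, the same holds for
$Y$. Hence $\sum_ap(a)e^{Y(a)}=1+\bE Y+O(\bE Y^2)=1+O(\eta)$, which is the second
claim. For the third, $q=n$ gives $p(0)\le64\eta$, while $Y(0)=O(1)$.
\end{proof}

\subsection{The mechanism}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Let $\rho(b)$ be the length of the initial run of ones in $b$, capped at $n$.
Before the first round, draw a pair $(m,b)$ with probability proportional to
\[
w_m(b)\quad\text{if }m>n,\qquad\qquad
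e^{-\kappa\eta(n-\rho(b))}\,w_n(b)\quad\text{if }m=n.
\]
If $m>n$, let $B$ be a fair bit. If $m=n$, wait for the first $\rho(b)$ labels
and draw $B$ with probability
\[
\pi_y(B\mid b)\ \propto\ \exp\big(\eta\,|\{s\le\rho(b):y_s=B\}|\big).
\]
In round $s$, output $\bot$ if $b_s=1$, and $B$ otherwise. The first $\rho(b)$
outputs are $\bot$, so the mechanism is online. In the analysis, we may
therefore pad finite label sequences with zeros.

\medskip
\noindent\textbf{Accuracy.} By Lemma~\ref{lem:mass} and $\kappa=6A$, the total
weight is at least $Ze^{-7A\eta n}$. Pairs with a good scale $m>n$ have weight
at most $2Ze^{-10A\eta n}$. By Lemma~\ref{lem:bad}, a bad scale has at most half
the weight of the next scale, so pairs with a bad scale also have weight at
most $2Ze^{-10A\eta n}$. Pairs in which $m=n$ is good and $\rho(b)<n/2$ have
weight at most $Ze^{-8A\eta n}$. Therefore
\[
\bP[m=n\text{ and }\rho(b)\ge n/2]\ge1-5e^{-\eta n}.
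\]
On this event the first output is $\bot$. If all labels equal $y$, then given
such a pair, $B\ne y$ has probability at most $e^{-\eta n/2}$.
By~\eqref{eq:tail}, the expected number of outputs $\bot$ is at most $2N$, and
one occurs after round $2N$ with probability at most $e^{-\eta n}$. Since
$6e^{-\eta n/2}\le e^{-L}$ and $2N\le2ne^{2/\theta}\le Le^{C/\sqrt\epsilon}$,
properties~(i) and~(ii) follow.

\medskip
\noindent\textbf{Privacy.} Up to a normalising constant that does not depend on
the labels, the probability of $(b,B)$ is
\[
W_y(b,B)=\gamma\,w_n(b)+\frac12\sum_{m>n}w_m(b),\qquad
\gamma=e^{-\kappa\eta(n-\rho(b))}\,\pi_y(B\mid b)\le1.
\]
Let $y'$ be $y$ with a label inserted at position $i$. We claim that, for all
$b$ and $B$,
\begin{equation}\label{eq:goal}
W_{y'}(b^0,B)+W_{y'}(b^1,B)=(1+O(\eta))\,W_y(b,B).
\end{equation}
The left side is the weight of $(b,B)$ after deleting position $i$. The outputs
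are determined by the word and the bit, so~\eqref{eq:goal} gives
$\epsilon$-insertion privacy when $c$ is small. We prove it scale by scale.

If $m$ is bad for $b$, then Lemmas~\ref{lem:bad} and~\ref{lem:insert} show that
it contributes at most $N^{O(1)}e^{-\eta n}w_{2m}(b)$ to either side. Since
$2m>n$, all bad scales together contribute at most
$N^{O(1)}e^{-\eta n}W_y(b,B)$. By~\eqref{eq:logN} and $\eta n\ge1/\eta$, this is at
most $\eta W_y(b,B)$.

If $m>n$ is good, its contributions to the two sides agree up to a factor
$1+O(\eta)$ by Lemma~\ref{lem:insert}.

Finally, suppose that $n$ is good. Let $\gamma^a$ be the value of $\gamma$ for
$b^a$ and $y'$. If $i>\min\{\rho(b)+1,n\}$, then $\gamma^0=\gamma^1=\gamma$, and
Lemma~\ref{lem:insert} applies directly. Otherwise, note that adding or
removing one label changes $\pi$ by a factor of at most $e^\eta$. Inserting a
one increases $\rho$ by at most one, adds one label to those read, and removes
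at most one. So $\gamma^1=e^{O(\eta)}\gamma$. Inserting a zero removes the last
$k=\rho(b)-i+1\ge0$ labels from those read, so
$\gamma^0\le e^{-\kappa\eta k}e^{\eta k}\gamma\le\gamma$. Since $i\le n$,
Lemma~\ref{lem:insert} gives $w_n(b^0)=O(\eta)w_n(b)$ and
$w_n(b^1)=(1+O(\eta))w_n(b)$. Hence
\[
\gamma^0w_n(b^0)+\gamma^1w_n(b^1)=(1+O(\eta))\,\gamma\,w_n(b),
\]
which completes the proof of~\eqref{eq:goal}.
\end{proof}

\section{Proof of the covering lemma}\label{sec:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For $G\subseteq\overline{\cH}$, put $\phi(G)=\beta^{\Ldim(G)}$, with
$\phi(\varnothing)=0$. At most one side of a query keeps the full dimension, so
\begin{equation}\label{eq:split}
\phi(G_{x,0})+\phi(G_{x,1})\le e^{1/\beta}\phi(G).
\end{equation}
Define
\[
W(G)=\inf\ \sum_{\text{leaves }v}e^{\operatorname{depth}(v)/\beta}\,\phi(G_v).
\]
Here the infimum is over finite binary trees of queries, and $G_v$ contains
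the members of $G$ consistent with the path to $v$. Clearly
$W(\varnothing)=0$. If $G$ is nonempty, then every tree has a nonempty leaf and
the tree with no queries is allowed, so $1\le W(G)\le\beta^d$. Moreover,
\begin{equation}\label{eq:additive}
W(G_{x,0})+W(G_{x,1})=e^{\pm1/\beta}\,W(G).
\end{equation}
For the upper bound, use any tree for $G$ on both subclasses and
apply~\eqref{eq:split} at its leaves. For the lower bound, join trees for the
two subclasses under a root that queries $x$.

The predictor $\cU$ first chooses a nondecreasing map
$j:[T]\to\{0,\ldots,R\}$ uniformly at random. There are at most
$(T+1)^R\le\beta^R$ such maps. It keeps classes $G^0,\ldots,G^R$, all initially
$\overline{\cH}$. In round $t$, it outputs a bit $v_t$ with probability
proportional to $W(G^{j(t)}_{x_t,v_t})$ and replaces $G^{j(t)}$ by that subclass.

Condition on $j$. By~\eqref{eq:additive}, the probability of each answer is
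$e^{\pm1/\beta}$ times the ratio of the new weight to the old one. These ratios
telescope. Summing over the answer in round $i$ and using~\eqref{eq:additive}
once more gives
\[
\bP[\hat Y_{-i}=v\mid j]=e^{\pm(T+1)/\beta}\prod_{k=0}^R
\frac{W(F^k)}{W(\overline{\cH})},
\]
where $F^k$ is the set of $f\in\overline{\cH}$ with $f(x_t)=v_t$ for all $t\ne i$
such that $j(t)=k$. The product does not depend on the $i$th example, and
$(T+1)/\beta\le\epsilon/4$. So $\cU$ is $(\epsilon/2,0)$-jointly private. If $v$ is
admissible, then for some $j$ every $F^k$ is nonempty. The probability of $v$ is
then at least $\beta^{-R}e^{-1/4}\beta^{-d(R+1)}\ge\frac12\beta^{-(d+1)(R+1)}$.
\end{proof}

\end{document}
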